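# Sharp Error Bounds for Lur'e Equations and the Associated Matrix Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact Hölder exponent with which the violation of a feasible Kalman–Yakubovich–Popov inequality controls, on bounded sets, the distance to its solution set. Neither controllability nor regularity is assumed. If the singularity degree $d$ of the inequality is at least two, the exponent is $1/(2d)$, whereas the general theory of semidefinite programming gives $2^{-d}$. In this case $d$ can be read off from the even Kronecker form. For stabilizable systems, we deduce a local forward error bound for the maximal solution of the Lur'e equations and the order of the error caused by regularization.

## 1. Introduction

Let $A,Q\in\mathbb C^{n,n}$, $B,C\in\mathbb C^{n,m}$ and $R\in\mathbb C^{m,m}$, with $n\ge1$ and $Q,R$ Hermitian. For Hermitian $X$ put

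$$\mathcal L(X)=\begin{bmatrix}A^*X+XA+Q&XB+C\\B^*X+C^*&R\end{bmatrix}.$$

The *Lur'e equations* ask for a factorization $\mathcal L(X)=[K,L]^*[K,L]$ with as few rows as possible. Their solutions thus minimize the rank in the Kalman–Yakubovich–Popov linear matrix inequality (LMI)

$$\mathcal L(X)\ge0. \tag{1.1}$$

Both problems are governed by the even pencil [9]

$$s\mathcal E-\mathcal A=\begin{bmatrix}0&A-sI&B\\A^*+sI&Q&C\\B^*&C^*&R\end{bmatrix}. \tag{1.2}$$

Poloni and Reis [6] compute the maximal solution $X_+$ by a doubling algorithm. They compare it with the maximal solution $X_\varepsilon$ obtained after replacing $R$ by $R+\varepsilon I$. Convergence of $X_\varepsilon$ is known [13], but they point out the lack of an error estimate. Most of their own results are assessed by residuals. In the one test with a known solution, the forward error grows from $10^{-8}$ to $6\cdot10^{-2}$ as $n$ goes from 1 to 5. This leads to the following question: *how far from a solution can a matrix with a small residual be?*

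The closest earlier result is Sturm's error bound [11]; see also [2, Section 4.5]. A bounded matrix that violates a feasible LMI by $\varepsilon$ has distance $O(\varepsilon^{2^{-d}})$ from the solution set. Here $d$ is the singularity degree, the number of steps needed by the facial reduction of Borwein and Wolkowicz [1]. For general LMIs this exponent cannot be improved. Waki and Sebe [14] have related facial reduction to invariant zeros in $H_\infty$ control. Fractional exponents are also known in two special settings: cheap control with semidefinite weights [4, 10], and the perturbation theory of Riccati equations [7].

We show that for every feasible inequality (1.1) with $d\ge2$, the exact exponent is $1/(2d)$. We also decide between the values $1$ and $1/2$ that occur for $d\le1$. Since $d\le n$, the exponent $1/(2n)$ is always valid. The matrix $R$ and the pencil (1.2) may be singular, and $(A,B)$ may have uncontrollable modes on the imaginary axis. These modes are the main difficulty. They make the exponent depend on the signs in the even Kronecker form as well as on the block sizes.

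Section 2 fixes notation and recalls the canonical forms. Section 3 shows that the common kernel of all feasible $\mathcal L(X)$ is spanned by the first halves of chains. This allows us, in Section 4, to replace Sturm's repeated square roots by a single estimate for polynomials. Section 5 expresses the exponent through the even pencil, and Section 6 treats the maximal solution and its regularization for stabilizable systems. Examples and conclusions follow in Sections 7 and 8.

## 2. Convex and Matrix Theoretic Preliminaries

Norms are Euclidean or spectral. The letter $c$ denotes varying positive constants, which may depend on the data and on a given bounded set. We write $a\asymp b$ if $a\le cb$ and $b\le ca$. The $k\times k$ upper shift matrix is $N_k$. With $F=[A,B]$ and $G=[I_n,0]$ we have

$$\mathcal L(X)=\Psi+\ell(X),\qquad \Psi=\begin{bmatrix}Q&C\\C^*&R\end{bmatrix},\qquad \ell(Y)=F^*YG+G^*YF .$$

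*Throughout, the set $\mathcal S$ of Hermitian solutions of (1.1) is assumed to be nonempty.* We put

$$\rho(X)=\max\{0,-\lambda_{\min}(\mathcal L(X))\},\qquad \mathcal V=\bigcap_{X\in\mathcal S}\ker\mathcal L(X),\qquad \mathcal U=F\mathcal V+G\mathcal V .$$

The columns of $V$ form an orthonormal basis of $\mathcal V$. By averaging finitely many solutions, we obtain $X_0\in\mathcal S$ such that $M_0=\mathcal L(X_0)$ has kernel $\mathcal V$.

**Definition 2.1.** A number $\alpha\in(0,1]$ is *admissible* if on each bounded set of Hermitian matrices an estimate $\operatorname{dist}(X,\mathcal S)\le c\,\rho(X)^\alpha$ holds. The largest admissible number is the *Hölder exponent* of (1.1).

**Definition 2.2.** A *facial reduction* is a sequence of subspaces $\{0\}=\mathcal W_0\subset\mathcal W_1\subset\cdots$ with

$$\mathcal W_h=\mathcal W_{h-1}+\operatorname{im}(\Pi_hZ_h\Pi_h).$$

Here $\Pi_h$ is the orthogonal projector onto $\mathcal W_{h-1}^\perp$, and $Z_h$ is a Hermitian matrix with $\Pi_hZ_h\Pi_h\ge0$ and $\operatorname{tr}(Z_h\mathcal L(X))=0$ for all Hermitian $X$. By induction, all $\mathcal W_h$ lie in $\mathcal V$. The *singularity degree* is the least $d$ for which $\mathcal W_d=\mathcal V$ can be achieved.

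**Theorem 2.3** [3, 12]. *Every pencil is equivalent to a direct sum of Jordan blocks at finite or infinite eigenvalues, right singular blocks of size $(j-1)\times j$, and left singular blocks of size $j\times(j-1)$. Every even pencil is congruent to a direct sum of even pencils of four types, which are equivalent to*

- *E1: two Jordan blocks of equal size at $\lambda$ and $-\bar\lambda$, where $\lambda\notin i\mathbb R$;*
- *E2: one Jordan block at a point of $i\mathbb R$;*
- *E3: one Jordan block at infinity;*
- *E4: one right and one left singular block.*

The second decomposition is the even Kronecker canonical form (EKCF). Evaluate an E2 block of size $t$ with eigenvalue $\lambda$ at $s=\lambda+iz$, $z\in\mathbb R$. Exactly one eigenvalue of this Hermitian matrix tends to zero with $z$. It equals $az^t(1+o(1))$ for some real $a\ne0$. We call the block *negative* if $t$ is even and $a<0$.

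**Definition 2.4.** In the EKCF of (1.2), assign the number $\lceil t/2\rceil$ to each E2 block of size $t$ that is not negative, and $\lfloor t/2\rfloor$ to each E3 block of size $t$. The *critical index* $\kappa$ is the largest of these numbers, or zero if there are none.

We use two standard facts. By Ostrowski's theorem, a congruence that is bounded and has a bounded inverse preserves the sign and the order of magnitude of each eigenvalue. By the local Smith form, the nonzero singular values of an analytic matrix function near $z=0$ have the orders $|z|^{t_j}$, where the $t_j\ge0$ are its partial multiplicities.

## 3. The common kernel of the LMI

We call the points of $i\mathbb R\cup\{\infty\}$ *critical*. To each critical $\lambda$ we attach the pencil $P(z)=P_0+zP_1$, where

$$(P_0,P_1)=(F-\lambda G,\,-iG)\quad(\lambda\ne\infty),\qquad (P_0,P_1)=(iG,\,F)\quad(\lambda=\infty).$$

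In both cases

$$\ell(Y)=i\big(P(z)^*YP_1-P_1^*YP(z)\big)\qquad(z\in\mathbb R,\ Y\in\mathbb C^{n,n}). \tag{3.1}$$

We call $\lambda$ *controllable* if $P_0$ has full row rank. This always holds for $\lambda=\infty$.

A *chain* of length $h$ at $\lambda$ is a sequence $v_0,\dots,v_{h-1}$ with $P_0v_j+P_1v_{j-1}=0$ for $0\le j<h$, where $v_{-1}=0$. Zero vectors are allowed. Equivalently, $v(z)=\sum v_jz^j$ satisfies $P(z)v(z)=O(z^h)$. A *left chain* is a sequence of rows with $\eta_jP_0+\eta_{j-1}P_1=0$, where $\eta_{-1}=0$.

Everything in this section rests on the following observation.

**Lemma 3.1.** *Let $\beta$ be a row and $Y$ a Hermitian matrix with $\ell(Y)\ge\beta^*\beta-cM_0$. Then $\beta$ vanishes on $\mathcal V$.*

*Proof.* We have $\mathcal L(X_0+Y/c)\ge\beta^*\beta/c$. Hence $X_0+Y/c\in\mathcal S$, and the left-hand side vanishes on $\mathcal V$. ∎

To apply the lemma, we use that $\mu^*\mu\le cM_0$ for every row $\mu$ vanishing on $\mathcal V$. Mixed terms are estimated by $\beta^*\mu+\mu^*\beta\ge-t\beta^*\beta-t^{-1}\mu^*\mu$ with $t>0$.

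**Lemma 3.2.** *The restricted pencil $F-sG:\mathcal V\to\mathcal U$ has only right singular blocks and Jordan blocks at critical points.*

*Proof.* Let $\operatorname{Re}s\ne0$, and let $\eta$ be a row such that $\mu=\eta(F-sG)$ vanishes on $\mathcal V$. With $\beta=\eta G$,

$$\ell(\eta^*\eta)=2(\operatorname{Re}s)\,\beta^*\beta+\beta^*\mu+\mu^*\beta. \tag{3.2}$$

Lemma 3.1 applies to $Y=\eta^*\eta/\operatorname{Re}s$. Thus $\eta G$ and $\eta F$ vanish on $\mathcal V$, that is, $\eta$ vanishes on $\mathcal U$. The restricted pencil is therefore surjective at every such $s$, which excludes all other blocks. ∎

Let $k_\lambda$ be the largest size of a Jordan block of the restricted pencil at $\lambda$, or zero if there is none. Put

$$k=\max_\lambda k_\lambda\le n .$$

Let $\mathcal C_h(\lambda)$ be the space of last vectors of those chains of length $h$ at $\lambda$ that lie in $\mathcal V$, and let $\mathcal C_0(\lambda)=\{0\}$. These spaces increase with $h$, since a zero may be prepended to a chain. We put $\mathcal V_h=\sum_\lambda\mathcal C_h(\lambda)$.

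The domain $\mathcal V_{\rm sing}$ of the right singular blocks is spanned by their null vectors at imaginary points. For $h\ge1$, the space $\mathcal V_h$ is therefore spanned by $\mathcal V_{\rm sing}$ and the first $h$ vectors of each Jordan block. In particular,

$$\mathcal V_h=\mathcal V\quad\text{for } h=\max\{k,1\}. \tag{3.3}$$

At a controllable point, every chain can be prolonged indefinitely. At other points the obstructions are described by the spaces

$$\mathcal B_h=\{\eta_{h-1}P_1:\ \eta_0,\dots,\eta_{h-1}\text{ is a left chain at }\lambda\}.$$

**Lemma 3.3.** *If $\beta\in\mathcal B_h$ vanishes on $\mathcal C_h(\lambda)$, then it vanishes on $\mathcal V$.*

*Proof.* We use induction on $h$. Take a left chain that represents $\beta$, and put $\beta_j=\eta_jP_1$ and $\beta_{-1}=0$. Then $\beta=\beta_{h-1}$ and $\eta_jP_0=-\beta_{j-1}$.

For any chain we have $\beta_{j-1}v_l=\beta_jv_{l-1}$. Descending from $j=h-1$, we see that all $\beta_j$ vanish on $\mathcal C_h(\lambda)$. Since $\beta_j\in\mathcal B_{j+1}$, the induction hypothesis shows that $\beta_0,\dots,\beta_{h-2}$ vanish on $\mathcal V$. For $h=1$ this assertion is empty.

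The functional $(v_0,\dots,v_{h-1})\mapsto\beta v_{h-1}$ on the $h$-fold product of $\mathcal V$ vanishes on all solutions of the chain equations. It is thus a linear combination of these equations. Hence there are rows $\zeta_0,\dots,\zeta_{h-1}$, and rows $\mu_j$ vanishing on $\mathcal V$, such that

$$\zeta_jP_0+\zeta_{j+1}P_1=\mu_j\quad(j<h-1),\qquad \zeta_{h-1}P_0=\beta+\mu_{h-1}.$$

For $Y=i\sum_j\eta_j^*\zeta_j$, formula (3.1) gives

$$\ell(Y)=\sum_{j=0}^{h-1}\big(\beta_j^*\zeta_jP_0+\beta_{j-1}^*\zeta_jP_1\big)=\beta^*\beta+\sum_{j=0}^{h-1}\beta_j^*\mu_j .$$

Apart from $\beta_{h-1}=\beta$, all rows in the last sum vanish on $\mathcal V$. Consequently $\ell(Y+Y^*)\ge\beta^*\beta-cM_0$, and Lemma 3.1 applies. ∎

A *doubled chain of order $h$* is a chain $w_0,\dots,w_{2h-2}$ whose first $h$ vectors lie in $\mathcal V$. We call $w_{h-1}$ its *middle vector*.

**Theorem 3.4.** *For every chain $v_0,\dots,v_{h-1}$ at $\lambda$ that lies in $\mathcal V$, there is a doubled chain of order $h$ at $\lambda$ with $w_0=v_0$ and $v_{h-1}-w_{h-1}\in\mathcal C_{h-1}(\lambda)$. Thus $\mathcal V_h$ is spanned by $\mathcal V_{h-1}$ and the middle vectors of finitely many doubled chains of order $h$.*

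*Proof.* The case $h=1$ is trivial, so let $h\ge2$. By Lemma 3.3, the spaces $\mathcal C_{h-1}(\lambda)$ and $\mathcal V$ have the same annihilator in $\mathcal B_{h-1}$. They therefore induce the same functionals on $\mathcal B_{h-1}$. Hence there is a chain $v_0',\dots,v_{h-2}'$ in $\mathcal V$ with $\beta v_{h-2}'=\beta v_{h-1}$ for all $\beta\in\mathcal B_{h-1}$.

Put $w_0=v_0$ and $w_j=v_j-v'_{j-1}$ for $0<j<h$. This is again a chain in $\mathcal V$. It remains to solve

$$P_0w_h=-P_1w_{h-1},\qquad P_0w_j+P_1w_{j-1}=0\quad(h<j\le2h-2).$$

The left null vectors of this system are the reversed left chains $(\eta_{h-2},\dots,\eta_0)$. The solvability condition is $\eta_{h-2}P_1w_{h-1}=0$, which holds by construction. ∎

By (3.1), a doubled chain of order $h$ has the following property for every Hermitian $X$, with $z$ a real variable:

$$w(z)^*\mathcal L(X)w(z)=w(z)^*M_0w(z)+w(z)^*\ell(X-X_0)w(z)\ \text{ is divisible by } z^{2h-1}. \tag{3.4}$$

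## 4. Error bounds and singularity degree

The first lemma is the usual last step of facial reduction, compare [11].

**Lemma 4.1.** *On bounded sets,*

$$\|\mathcal L(X)V\|\le c\operatorname{dist}(X,\mathcal S),\qquad \operatorname{dist}(X,\mathcal S)\le c\big(\rho(X)+\|\mathcal L(X)V\|\big).$$

*Proof.* The first estimate holds because $\mathcal L(X)V=\ell(X-Y)V$ for $Y\in\mathcal S$.

For the second, project $X$ onto the affine space of Hermitian $X'$ with $\mathcal L(X')V=0$. Then $\|X-X'\|\le c\|\mathcal L(X)V\|$ and $\rho(X')\le\rho(X)+c\|X-X'\|$. Since $M_0$ is definite on $\mathcal V^\perp$, we have $\mathcal L(X')\ge-tM_0$ with $t=c\rho(X')$. Hence $(X'+tX_0)/(1+t)\in\mathcal S$. ∎

**Proposition 4.2.** *If $k\ge1$, then $1/(2k)$ is admissible. If $k\le1$, then the Hölder exponent is $1$ provided that*

$$V^*\ell(Y)V=0\ \Longrightarrow\ \ell(Y)V=0\qquad\text{for all Hermitian }Y, \tag{4.1}$$

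*and it is $1/2$ otherwise.*

*Proof.* Let $X$ lie in a bounded set. We may assume that $\varepsilon=\rho(X)\in(0,1]$. Put $M=\mathcal L(X)+\varepsilon I\ge0$. For a doubled chain of order $h$, consider the nonnegative polynomial $f(z)=\|M^{1/2}w(z)\|^2$.

Its coefficients are bounded, and by (3.4) those of degree at most $2h-2$ are $O(\varepsilon)$. Odd powers cancel in $f(z)+f(-z)$, so

$$f(z)\le f(z)+f(-z)\le c(\varepsilon+z^{2h})\qquad(-1\le z\le1).$$

With $\delta=\varepsilon^{1/(2h)}$, it follows that $\|M^{1/2}w(\delta t)\|\le c\delta^h$ for $-1\le t\le1$. All norms on the vector polynomials of degree at most $2h-2$ are equivalent. The coefficient of $t^{h-1}$ thus gives

$$\|M^{1/2}w_{h-1}\|\le c\,\varepsilon^{1/(2h)}.$$

By Theorem 3.4 and (3.3), we obtain $\|M^{1/2}V\|\le c\,\varepsilon^{1/(2\max\{k,1\})}$. The same bound follows for $\|\mathcal L(X)V\|$ and, by Lemma 4.1, for $\operatorname{dist}(X,\mathcal S)$.

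Now let $k\le1$. Then $\|V^*MV\|\le c\varepsilon$, and so $\|V^*\ell(X-X_0)V\|\le c\varepsilon$. Under (4.1) this implies $\|\mathcal L(X)V\|\le c\varepsilon$, and $1$ is admissible. If $Y$ violates (4.1), a Schur complement shows that $\rho(X_0+\delta Y)=O(\delta^2)$. On the other hand, Lemma 4.1 gives $\operatorname{dist}(X_0+\delta Y,\mathcal S)\ge c\delta$. ∎

To prove sharpness, we move a critical Jordan block by the diagonal scaling known from low gain feedback design [5].

**Lemma 4.3.** *Let $X_*\in\mathcal S$ and $\mathcal L(X_*)=W^*W$. Let $\eta_0,\dots,\eta_{h-1}$ be rows such that all $\eta_jP_0+\eta_{j-1}P_1$ vanish on $\ker W$, where $\eta_{-1}=0$, and let $\eta_0P_0\ne0$. Then for small $\delta>0$ there are Hermitian matrices*

$$X(\delta)=X_*+\delta y\,\eta_0^*\eta_0+O(\delta^2),\qquad y>0,$$

*such that $\mathcal L(X(\delta))=W_\delta^*W_\delta+O(\delta^{2h})$, with $W_\delta$ of the same size as $W$.*

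*Proof.* Let $H$ have the rows $\eta_j$, and put $T=HP_1$ and $J=N_h^T$. Then $HP_0=\Gamma W-JT$ for a matrix $\Gamma$ with nonzero first row. For Hermitian $Y\in\mathbb C^{h,h}$, formula (3.1) yields

$$\mathcal L(X_*+H^*YH)=(W+i\Gamma^*YT)^*(W+i\Gamma^*YT)+T^*\big(i(YJ-J^*Y)-Y\Gamma\Gamma^*Y\big)T. \tag{4.2}$$

Let $D=\operatorname{diag}(1,\delta,\dots,\delta^{h-1})$, let $e$ be the last unit vector, and consider the Riccati equation

$$(iJ)^*Y_\delta+Y_\delta(iJ)-Y_\delta D\Gamma\Gamma^*DY_\delta+ee^*=0 .$$

At $\delta=0$, the pair $(iJ,D\Gamma)$ is controllable and $(iJ,e^*)$ is observable. Hence there is a stabilizing solution $Y_0>0$. By the implicit function theorem, it extends to Hermitian solutions $Y_\delta=Y_0+O(\delta)$.

Take $Y=\delta DY_\delta D$ and $X(\delta)=X_*+H^*YH$. Since $DJ=\delta JD$, the last term of (4.2) equals $-\delta^{2h}T^*ee^*T$. The expansion of $X(\delta)$ holds with $y$ the first diagonal entry of $Y_0$. ∎

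**Theorem 4.4.** *The Hölder exponent equals $1/(2k)$ if $k\ge2$, and also if $k=k_\lambda=1$ for a controllable $\lambda$.*

*Proof.* Choose $\lambda$ with $k_\lambda=k$, controllable in the second case. A Jordan block of size $k$ supplies functionals on $\mathcal U$, which we extend to rows $\eta_0,\dots,\eta_{k-1}$. They can be chosen so that all $\mu_j=\eta_jP_0+\eta_{j-1}P_1$ vanish on $\mathcal V$, while $\beta=\eta_0P_1$ does not.

We claim that $\mu_0\ne0$. This is clear if $\lambda$ is controllable. If $k\ge2$ and $\mu_0=0$, then $\beta\in\mathcal B_1$, and $\beta=\mu_1-\eta_1P_0$ vanishes on $\mathcal C_1(\lambda)$. This contradicts Lemma 3.3.

Lemma 4.3 with $X_*=X_0$ now gives $\rho(X(\delta))=O(\delta^{2k})$ and

$$\mathcal L(X(\delta))V=i\delta y\,\mu_0^*\beta V+O(\delta^2).$$

By Lemma 4.1, $\operatorname{dist}(X(\delta),\mathcal S)\ge c\delta$. Hence the exponent of Proposition 4.2 cannot be increased. ∎

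**Theorem 4.5.** *If $\mathcal V\ne\{0\}$, the singularity degree is $\max\{k,1\}$.*

*Proof.* Let $Z_h$ be the sum of the matrices $\sum_{a+b=2h-2}w_aw_b^*$ over the finitely many doubled chains of order $h$ in Theorem 3.4. By (3.4), $\operatorname{tr}(Z_h\mathcal L(X))=0$ for all Hermitian $X$. Compression to $\mathcal V_{h-1}^\perp$ leaves only the terms with $a=b=h-1$. Thus $(\mathcal V_h)$ is a facial reduction, and (3.3) gives the upper bound.

For the lower bound we use an argument akin to that of Rantzer [8]. We show by induction that every facial reduction satisfies $\mathcal W_h\subset\mathcal V_h$. This suffices, because $\mathcal V_h\ne\mathcal V$ for $h<k$.

Put $\mathcal V'=\mathcal V_{h-1}+\mathcal V_{\rm sing}$, which contains $\mathcal W_{h-1}$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors with kernels $\mathcal V'$ and $F\mathcal V'+G\mathcal V'$. Then $Z=\Pi Z_h\Pi$ is positive semidefinite, with range $\Pi\mathcal W_h\subset\Pi\mathcal V$.

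Choose a critical point with $k_\lambda=0$. The maps $\widehat P_j=\Pi'P_j:\Pi\mathcal V\to\Pi'\mathcal U$ represent the quotient of the restricted pencil by $\mathcal V'$. This quotient consists of the Jordan blocks with their first $h-1$ vectors removed, so $\widehat P_0$ is invertible.

The trace condition and (3.1) give $P_1Z_hP_0^*=P_0Z_hP_1^*$. Since $\Pi'P_j=\Pi'P_j\Pi$, the map $J=\widehat P_0^{-1}\widehat P_1$ satisfies $JZ=ZJ^*$. Hence $\operatorname{im}Z$ is invariant under $J$, and on this space $J$ is self-adjoint for the inner product defined by $Z^{-1}$. It follows that $\operatorname{im}Z$ is spanned by eigenvectors of the quotient pencil. These lie in $\Pi\mathcal V_h$, so $\mathcal W_h\subset\mathcal V_h$. ∎

The proofs so far do not use the special form of $F$ and $G$. Thus *every feasible inequality $\Psi+F^*XG+G^*XF\ge0$ of singularity degree $d\ge2$ has Hölder exponent $1/(2d)$.* This includes the discrete-time inequality, because $F^*XF-G^*XG$ is the Hermitian part of $(F-G)^*X(F+G)$.

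## 5. The exponent in terms of the even pencil

Fix a critical point $\lambda$. For real $z$, let $\theta(z)$ be the smallest positive eigenvalue of

$$\mathcal P(z)=\begin{bmatrix}0&P(z)\\P(z)^*&\Psi\end{bmatrix}.$$

**Lemma 5.1.** *For small $z\ne0$ we have $\theta(z)\ge c|z|^{2k_\lambda}$. If $k_\lambda\ge1$, then also $\theta(z)\le c|z|^{2k_\lambda-1}$.*

*Proof.* By (3.1), the constant congruence $(\xi,w)\mapsto(\xi+iX_0P_1w,w)$ replaces $\Psi$ by $M_0$. We may therefore work with the form

$$\varphi(\xi,w)=2\operatorname{Re}\,\xi^*P(z)w+w^*M_0w .$$

For small $z\ne0$, the space $\mathcal N=\mathcal V\cap\ker P(z)$ lies in $\mathcal V_{\rm sing}$ and has a constant dimension $q$. The form vanishes on $\mathbb C^n\times\mathcal N$. It thus has at most $n+m-q$ positive eigenvalues.

Let $w\perp\mathcal N$, and write $w=v+v'$ with $v\in\mathcal V$ and $v'\perp\mathcal V$. The local Smith form of the restricted pencil gives

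$$|z|^{k_\lambda}\|v\|\le c\|P(z)v\|\le c(\|P(z)w\|+\|v'\|).$$

Moreover $\|v'\|^2\le c\,w^*M_0w$. Hence $\varphi(P(z)w,w)\ge c|z|^{2k_\lambda}\|w\|^2$. By the Courant–Fischer theorem there are exactly $n+m-q$ positive eigenvalues, and the lower bound holds.

If $k_\lambda\ge1$, Theorem 3.4 provides a doubled chain of order $k_\lambda$ with $w_0\notin\mathcal V_{\rm sing}$. For $v\in\mathcal N$ and $t\in\mathbb C$ we then have $|t|\le c\|v+tw(z)\|$ and

$$\varphi(\xi,v+tw(z))\le c|z|^{2k_\lambda-1}(\|\xi\|^2+|t|^2).$$

These vectors fill a space of dimension $n+q+1$. The Courant–Fischer theorem gives the upper bound. ∎

For finite $\lambda$, the matrix $\mathcal P(z)$ is the pencil (1.2) at $s=\lambda+iz$. In the EKCF, only the E2 blocks at $\lambda$ change their rank at $z=0$. Therefore $\min\{\theta(z),\theta(-z)\}\asymp|z|^t$, where $t$ is the largest size of such a block that is not negative, and $t=0$ if there is none. Lemma 5.1 shows that $k_\lambda=\lceil t/2\rceil$.

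Next let $\lambda$ be controllable. Let the columns of $U(z)$ be an analytic basis of $\ker P(z)$ near $z=0$, and put

$$\Phi_\lambda(z)=U(z)^*\Psi U(z)=U(z)^*M_0U(z)\ge0. \tag{5.1}$$

Then $\mathcal P(z)$ is analytically congruent to $\operatorname{diag}(I_n,-I_n,\Phi_\lambda(z))$. The partial multiplicities of $\Phi_\lambda$ are twice those of $M_0^{1/2}U$, and hence even. By Lemma 5.1,

$$\text{the largest partial multiplicity of }\Phi_\lambda\text{ is }2k_\lambda, \tag{5.2}$$

where this number is read as zero if $\Phi_\lambda\equiv0$.

For $\lambda=\infty$, evaluate (1.2) at $s=-i/z$ and multiply by $z$. The result is $\mathcal P(z)$ with $z\Psi$ in place of $\Psi$, which is analytically congruent to $\operatorname{diag}(I_n,-I_n,z\Phi_\infty(z))$. Thus either the largest E3 block has size $2k_\infty+1$, or there is no E3 block and $k_\infty=0$.

Altogether $k=\kappa$. Combining this with Section 4, we arrive at the main result.

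**Theorem 5.2.** *Let the LMI (1.1) be feasible, and let $\kappa$ be the critical index of (1.2). Then $\kappa\le n$, and the following statements hold.*

1. *If $\kappa\ge2$, the Hölder exponent is $1/(2\kappa)$. The same holds for $\kappa=1$ if $(A,B)$ has no uncontrollable mode on $i\mathbb R$.*
2. *If $\kappa\le1$, the Hölder exponent is $1$ when (4.1) holds, and $1/2$ otherwise.*
3. *The singularity degree equals $\kappa$ if $\kappa\ge1$, and is at most one if $\kappa=0$.*

*In particular, $\operatorname{dist}(X,\mathcal S)\le c\,\rho(X)^{1/(2n)}$ on every bounded set.*

## 6. The maximal solution and its regularization

In this section $(A,B)$ is stabilizable, so all critical points are controllable. The nonempty set $\mathcal S$ then has a greatest element $X_+$, which solves the Lur'e equations; see [9] and [6, Theorem 3.4]. We put $\mathcal K=\ker\mathcal L(X_+)$. The next lemma collects facts that are essentially known [9, 15], and we prove them in the form needed here.

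**Lemma 6.1.**

1. *$(X-X')\mathcal U=\{0\}$ for all $X,X'\in\mathcal S$.*
2. *The pencil $F-sG:\mathcal K\to\mathbb C^n$ is the direct sum of the restricted pencil $\mathcal V\to\mathcal U$ and of Jordan blocks with eigenvalues in the open left half-plane.*

*Proof.* 1. Put $Y=X-X'$, so that $\ell(Y)V=0$. For a chain in $\mathcal V$, formula (3.1) gives $P_0^*YP_1v_j=-P_1^*YP_1v_{j-1}$. Since $P_0^*$ is injective, induction yields $YP_1v_j=YP_0v_j=0$. By (3.3), such chains span $\mathcal V$.

2. Suppose that $\operatorname{Re}s>0$ and that $\eta(F-sG)$ vanishes on $\mathcal K$. Then (3.2) gives $\ell(\eta^*\eta)\ge-c\mathcal L(X_+)$. Hence $X_++\eta^*\eta/c\in\mathcal S$, and maximality forces $\eta=0$. So there are no left singular blocks and no eigenvalues in the open right half-plane.

The right singular and critical blocks are spanned by the chains in $\mathcal K$ at critical points. Such a chain of length $h$ extends to a chain $w$ of length $2h$. For every $X\in\mathcal S$, formula (3.1) then gives $\|\mathcal L(X)^{1/2}w(z)\|^2=O(z^{2h})$. Thus the original chain lies in $\mathcal V$. Conversely, $\mathcal V\subset\mathcal K$ is spanned by chains. ∎

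Let $p=\operatorname{rank}\mathcal L(X_+)$. The residual of $X$ in the Lur'e equations is

$$\operatorname{res}(X)=\min\{\|\mathcal L(X)-W^*W\|:\ W\in\mathbb C^{p,n+m}\}.$$

**Theorem 6.2.** *Let $(A,B)$ be stabilizable, and let (1.1) be feasible with Hölder exponent $\alpha$. Then all Hermitian $X$ in a neighborhood of $X_+$ satisfy*

$$\|X-X_+\|\le c\operatorname{res}(X)^\alpha .$$

*If $\kappa\ge1$, then $\alpha=1/(2\kappa)$, and the estimate fails for every larger exponent.*

*Proof.* Put $\varepsilon=\operatorname{res}(X)\ge\rho(X)$, and let $Y\in\mathcal S$ be nearest to $X$. Then $\|X-Y\|$ and $\operatorname{res}(Y)$ are $O(\varepsilon^\alpha)$. The matrix $\Delta=Y-X_+$ satisfies $\|\Delta\|\le2\|X-X_+\|$ and vanishes on $\mathcal U$.

Consider the Schur complement with respect to the splitting $\mathcal K^\perp\oplus\mathcal K$. Near $\mathcal L(X_+)$, it is a Lipschitz function that vanishes on matrices of rank at most $p$. Its value at $\mathcal L(Y)$ is the compression of $\ell(\Delta)$ to $\mathcal K$, up to $O(\|\Delta\|^2)$. This compression is therefore $O(\varepsilon^\alpha+\|\Delta\|^2)$.

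By Lemma 6.1, there are a matrix $E$ with columns in $\mathcal K$ and a stable matrix $J$ such that $FE=GEJ$ and $\mathbb C^n=\mathcal U\oplus\operatorname{im}GE$. With $\Delta_s=(GE)^*\Delta GE$,

$$E^*\ell(\Delta)E=J^*\Delta_s+\Delta_sJ .$$

This Lyapunov operator is invertible, and $\Delta_s$ determines $\Delta$. Hence $\|\Delta\|\le c(\varepsilon^\alpha+\|\Delta\|^2)$. In a small neighborhood the last term can be absorbed, which proves the estimate.

If $\kappa\ge1$, the pencil on $\mathcal K$ has a critical Jordan block of size $\kappa$. Its rows satisfy the assumptions of Lemma 4.3 with $X_*=X_+$, because $P_0$ has full row rank. We obtain $\|X(\delta)-X_+\|\asymp\delta$ and $\operatorname{res}(X(\delta))=O(\delta^{2\kappa})$. ∎

We turn to regularization. Let $\mathcal S_\varepsilon$ be the solution set for $R+\varepsilon I$, and let $X_\varepsilon$ be its greatest element. Since only $R$ is perturbed, the error is governed by the spectral density function

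$$\Phi(i\omega)=\begin{bmatrix}(i\omega I-A)^{-1}B\\I\end{bmatrix}^*\Psi\begin{bmatrix}(i\omega I-A)^{-1}B\\I\end{bmatrix}\ge0 .$$

Let $2\nu$ be the highest order with which a nonzero eigenvalue of $\Phi(i\omega)$ tends to zero at a point of $\mathbb R\cup\{\infty\}$. At infinity, orders are measured in $1/\omega$. We set $\nu=0$ if no nonzero eigenvalue tends to zero.

**Theorem 6.3.** *Let $(A,B)$ be stabilizable and let (1.1) be feasible. Then, as $\varepsilon\to0^+$,*

$$\|X_\varepsilon-X_+\|\asymp\varepsilon^{1/(2\nu)}\quad\text{if }\nu\ge1,\qquad \|X_\varepsilon-X_+\|=O(\varepsilon)\quad\text{if }\nu=0 .$$

*If $A$ has no eigenvalue on $i\mathbb R$, then $\nu=\kappa$.*

*Proof.* Write $\Omega=\operatorname{diag}(0_n,I_m)$. For $0\le\varepsilon\le1$ we have $\mathcal S\subset\mathcal S_\varepsilon\subset\mathcal S_1$, and hence $X_+\le X_\varepsilon\le X_1$.

*Step 1: reduction.* The common kernel belonging to $\mathcal S_1$ lies in $\ker(\mathcal L(X_+)+\Omega)$. It thus has the form $\mathcal X\times\{0\}$ and lies in $\mathcal K$. By Lemma 3.2, the space $\mathcal X$ is $A$-invariant and $A|_{\mathcal X}$ has imaginary spectrum. By Lemma 6.1, $X-X_+$ vanishes on $\mathcal X$ for all $X\in\mathcal S_1$. If $\mathcal X=\mathbb C^n$, then $X_\varepsilon=X_+$ and $\Phi\equiv R$, so the assertions hold.

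Otherwise let $T$ have orthonormal rows and kernel $\mathcal X$. Define new data by

$$\widetilde AT=TA,\qquad \widetilde B=TB,\qquad \mathcal L(X_+)=\operatorname{diag}(T,I)^*\,\widetilde\Psi\,\operatorname{diag}(T,I).$$

They are stabilizable and have the same function $\Phi$. Their solution sets satisfy $\mathcal S_\varepsilon=X_++T^*\widetilde{\mathcal S}_\varepsilon T$ for $0\le\varepsilon\le1$, and their common kernel for $\varepsilon=1$ is zero. Passing to these data, we may assume that

$$\mathcal L(X^\circ)+\Omega\ge\gamma I \tag{6.1}$$

for some Hermitian $X^\circ$ and $\gamma>0$. If $A$ has no imaginary eigenvalue, then $\mathcal X=\{0\}$ and (6.1) already holds for the original data.

*Step 2: (6.1) implies $\nu=\kappa$.* Let $U_2(z)$ consist of the last $m$ rows of $U(z)$ in (5.1). For small $z\ne0$ this matrix is invertible, and $\Phi_\lambda=U_2^*\Phi U_2$. By (3.1) and (6.1),

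$$\Phi_\lambda+U_2^*U_2=U^*(\mathcal L(X^\circ)+\Omega)U$$

is positive definite, also at $z=0$. The eigenvalues of $\Phi_\lambda$ therefore have the same orders as the numbers $\phi/(1+\phi)$, where $\phi$ runs through the eigenvalues of $\Phi$. Now (5.2) gives $\nu=\kappa$.

*Step 3: the case $\kappa\ge1$.* The matrices $X_\varepsilon$ are bounded, and $\rho(X_\varepsilon)\le\varepsilon$. Theorem 5.2 provides $Y\in\mathcal S$ with

$$0\le X_\varepsilon-X_+\le X_\varepsilon-Y\le c\,\varepsilon^{1/(2\kappa)}I .$$

For the converse, take $X(\delta)$ from the proof of Theorem 6.2, and choose $\delta\asymp\varepsilon^{1/(2\kappa)}$ such that $\rho(X(\delta))\le\gamma\varepsilon$. By (6.1), the matrix $(1-\varepsilon)X(\delta)+\varepsilon X^\circ$ belongs to $\mathcal S_\varepsilon$. Since $\varepsilon=O(\delta^2)$, maximality gives $X_\varepsilon-X_+\ge\delta y\,\eta_0^*\eta_0-c\delta^2I$.

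*Step 4: the case $\kappa=0$.* By Lemma 6.1, the pencil on $\mathcal K$ is surjective at infinity and in the closed right half-plane. The first property means that

$$\mathcal K=\operatorname{im}\begin{bmatrix}I&0\\K_0&K_1\end{bmatrix}$$

for some $K_0,K_1$. The second means that $(A+BK_0,BK_1)$ is stabilizable. Hence $\mathcal K$ contains the graph of a matrix $\widehat K$ for which $\widehat A=A+B\widehat K$ is stable.

Restricting the regularized LMI to this graph, we find that $\Delta=X_\varepsilon-X_+$ satisfies $\widehat A^*\Delta+\Delta\widehat A+\varepsilon\widehat K^*\widehat K\ge0$. Thus

$$0\le\Delta\le\varepsilon\int_0^\infty e^{\widehat A^*t}\widehat K^*\widehat Ke^{\widehat At}\,dt .\qquad∎$$

## 7. Examples

**A long chain at infinity.** Problem P3 of [6] has $A=I+N_n$, $B=e_n$, $C=-B$ and $R=0$. With the matrix $Q=-A-A^*$ printed there, one has $\mathcal L(I)=0$ and the pencil is singular. The chain of length $2n+1$ described in [6] arises for $Q=e_1e_1^T-A-A^*$, which we use here.

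Then $\Phi(i\omega)=(1+\omega^2)^{-n}$, so $\nu=\kappa=n$. Hence $\mathcal U=\mathbb C^n$, and $\mathcal S=\{I\}$ by Lemma 6.1. The Hölder exponent is $1/(2n)$, so the last assertion of Theorem 5.2 is sharp for every $n$. For $n=10$, Sturm's bound has the exponent $1/1024$ instead of $1/20$.

The table compares the relative errors reported in [6] with the corresponding powers.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| regularization with $\varepsilon=10^{-8}$ [6] | 1E-4 | 1E-2 | 5E-2 | 1E-1 | 4E-1 |
| $(10^{-8})^{1/(2n)}$ | 1E-4 | 1E-2 | 5E-2 | 1E-1 | 2E-1 |
| doubling algorithm [6] | 1E-8 | 5E-5 | 2E-3 | 1E-2 | 6E-2 |
| $(10^{-16})^{1/(2n)}$ | 1E-8 | 1E-4 | 2E-3 | 1E-2 | 3E-2 |

The errors of the doubling algorithm have the order that a residual at machine precision permits. The exponent $1/(2n+1)$ quoted in [6] concerns unstructured perturbations of the pencil.

**The role of the sign.** Let $A=N_n$, $m=1$, $C=0$ and $R=1$. Consider the two choices

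$$(B,Q)=(e_n,0)\qquad\text{and}\qquad(B,Q)=(0,e_1e_1^T).$$

In both cases the Hamiltonian matrix is nilpotent with a one-dimensional kernel. The EKCF thus consists of one E2 block of size $2n$ and one E3 block of size one.

The first system is controllable, so its Hölder exponent is $1/(2n)$. It also shows that $\nu$ and $\kappa$ may differ, since $\Phi\equiv1$.

For the second system, observability of $(A,e_1^T)$ gives a vector $g$ and a matrix $Y>0$ with $(A+ge_1^T)^*Y+Y(A+ge_1^T)>0$. Hence $\mathcal L(tY)>0$ for small $t>0$. The Hölder exponent is therefore $1$, and the E2 block is negative. The ordinary Kronecker form of (1.2) thus does not determine the exponent.

## 8. Conclusion and open issues

We have determined the Hölder exponent of every feasible Kalman–Yakubovich–Popov inequality. For systems with $n$ states it is one of the numbers $1,\frac12,\frac14,\frac16,\dots,\frac1{2n}$. The improvement over general LMIs comes from Theorem 3.4: the directions exposed by facial reduction are spanned by middle vectors of chains, and each of these can be estimated in one step. For stabilizable systems, the same argument bounds the forward error near the maximal solution and the error of regularization.

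Our constants depend on the data, and we have not made them uniform near a change of the Kronecker structure. Computable constants that require no rank decisions would turn the estimates into stopping criteria. We have also not analyzed rounding errors in the doubling algorithm, so the agreement in the last two rows of the table remains an observation.
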